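\documentclass[11pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\SPACE}{\mathsf{SPACE}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}

\title{A Tight Depth Barrier for Additive Approximation of\\ Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel algorithms that approximate optimal transport within an additive error $\eps$ use many sequential rounds: about $1/\eps^2$ for the Sinkhorn and push-relabel methods, and about $1/\eps$ for extragradient methods. The $1/\eps$ bound holds for any fixed number of marginals. We prove that, from four marginals on, this exponent is optimal under a standard kind of complexity assumption. An algorithm of depth $\eps^{-\rho}\log^{O(1)}(n/\eps)$ with $\rho<1$, whatever its method and however large its polynomial work, would place $\PT$ in $\SPACE(N^\delta)$ for every $\delta>0$.

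The same lower bound holds for Wasserstein barycenters of four distributions, for box-simplex games, and for packing linear programs. For three marginals we rule out every $\rho<1/2$, whereas for two marginals polylogarithmic depth is known to be possible. The proof encodes an arbitrary circuit of depth $h$ in a transport instance that needs to be solved only to accuracy $h^{-1-o(1)}$. It combines a sum-check protocol that has a sparse soundness certificate with a four-query locally decodable code over the integers.
\end{abstract}

\section{Introduction}
Optimal transport (OT) asks for the cheapest coupling of given distributions. With two distributions, its value measures how far apart they are. With more, it aligns several data sets at once and computes their Wasserstein barycenter~\cite{AC}. Large instances are solved approximately and on parallel hardware, so much of the algorithmic literature concerns the \emph{depth}, or number of sequential rounds, needed to reach an additive error $\eps$. Throughout, $\tilde O$ hides factors polylogarithmic in $1/\eps$ and in the support size $n$.

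For two distributions, the Sinkhorn method~\cite{Cuturi,AWR} has depth $\tilde O(1/\eps^2)$~\cite{DGK}. Lahn, Raghvendra and Zhang~\cite{LRZ}, whose paper is our starting point, matched this with a combinatorial push-relabel algorithm. Other approaches pass through general classes of linear programs, either packing programs~\cite{BJKS,Quanrud} or box-simplex games~\cite{Sherman}. By the second route, Jambulapati, Sidford and Tian~\cite{JST} obtained depth $\tilde O(1/\eps)$. The numerical methods extend to more marginals and to barycenters~\cite{LHCJ,DT,Augustino}, and depth $\tilde O(1/\eps)$ is available for any fixed number of marginals (see Section~\ref{sec:extend}).

How far can this progression go? For two marginals there is no barrier if work is ignored. Rounding produces a matching problem with polynomially bounded weights, which randomized algorithms solve in polylogarithmic depth~\cite{KUW,MVV}. For more marginals, the known lower bounds do not answer the question. Solving packing programs \emph{exactly} is $\PT$-complete~\cite{TX}, but this is consistent with depth polynomial in $\log(n/\eps)$. Other results on packing programs bound the work~\cite{KWZ} or restrict the algorithm to an oracle~\cite{DK}. The NP-hardness results for multimarginal OT~\cite{AB} let the number of marginals grow.

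We show that the progression stops at $1/\eps$ once there are four marginals. The reason is that an $\eps$-approximation can evaluate an arbitrary circuit of depth almost $1/\eps$.

Formally, an instance of \emph{$m$-marginal OT} consists of distributions $\mu_1,\dots,\mu_m$ on $[n]$ and a cost $c:[n]^m\to[0,1]$. A \emph{plan} is a distribution $\sigma$ on $[n]^m$ whose $j$th marginal $\sigma^{(j)}$ equals $\mu_j$ for every $j$. Let $\opt$ be the least expected cost of a plan. The task is to output a number within $\eps$ of $\opt$, which is no harder than finding an $\eps$-approximate plan.

A \emph{parallel algorithm} is a family of Boolean circuits of fan-in two, one for each input size and each integer $1/\eps$, that can be printed in space $\log^{O(1)}(n/\eps)$. Up to polylogarithmic factors in the depth, this covers every deterministic PRAM algorithm with polynomially many processors and words of polylogarithmic length.

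Since OT is a linear program, a lower bound polynomial in $1/\eps$ would separate $\PT$ from $\mathsf{NC}$. We therefore need an assumption, and use the following one, in which $N$ is the input length.
\begin{center}
\textbf{Hypothesis (H).} There is a constant $\delta>0$ such that $\PT\not\subseteq\SPACE(N^\delta)$.
\end{center}
If (H) fails, then every computation that takes time $N^{100}$ can be carried out in space $N^{0.01}$. The best known simulation of time $t$ uses space $O(\sqrt{t\log t})$~\cite{Williams}. By the space hierarchy theorem, refuting (H) would also prove $\PT\ne\mathsf{PSPACE}$.

\paragraph{Our Results:} Assuming (H), we prove the following.
\begin{itemize}
\item Four-marginal OT has no parallel algorithm of depth $\tilde O(\eps^{-\rho})$ for any constant $\rho<1$, even with uniform marginals and costs in $\{0,1\}$ (Theorem~\ref{thm:main}). The optimal exponent of $1/\eps$ is therefore exactly $1$ for every fixed $m\ge4$.
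\item Three-marginal OT has no parallel algorithm of depth $\tilde O(\eps^{-\rho})$ for any constant $\rho<1/2$ (Theorem~\ref{thm:three}).
\item The lower bound with exponent $1$ also holds for Wasserstein barycenters of four distributions, for box-simplex games and for packing linear programs (Theorem~\ref{thm:extend}). It is tight for the first two. For packing programs, it limits the line of parallel solvers begun by Luby and Nisan~\cite{LN,MRWZ,BSW}. In particular, no improvement of these general solvers can bring two-marginal OT polynomially below depth $1/\eps$.
\end{itemize}
The hard instances have $\log n=\eps^{-o(1)}$. Our results thus concern depth bounds that are polylogarithmic in $n$, as all those quoted above are. We do not determine the exponent for three marginals, or the best depth for two marginals with nearly linear work.

The reduction starts from the sum-check protocol~\cite{LFKN}, applied to a circuit level by level as by Goldwasser, Kalai and Rothblum~\cite{GKR}. It is known that a public-coin protocol whose verifier has little memory can be written as a linear program~\cite{Condon}, and that such protocols simulate general computations~\cite{FL,GKR}. The difficulty is that an OT instance must prescribe its marginals, while the solution of this program is supported on the \emph{true} claims of the protocol, which the reduction does not know. For a circuit of depth $h$ there are about $h$ false claims for each true one, and reserving mass for all of them squares the required precision.

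We avoid this loss by writing each claim as a sum of four random vectors, each of which says almost nothing about the claim. These come from matching-vector codes, due to Yekhanin~\cite{Yekhanin} and Efremenko~\cite{Efremenko} and based on~\cite{BBR,Grolmusz}. The encoding keeps the dual weights small only if the soundness certificate of the protocol has small $\ell_1$ norm, and we design a protocol with this property. That protocol, and the use of the codes to fix the marginals, are the new ingredients.

\paragraph{Organization:} Section~\ref{sec:reduction} turns a circuit into a transport instance. Section~\ref{sec:analysis} bounds the gap and the size of this instance and derives the lower bounds for four and three marginals. Section~\ref{sec:extend} recalls the matching upper bound and treats barycenters and linear programs.

\section{Reduction}\label{sec:reduction}

\subsection{Preliminaries}\label{sec:prelim}
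Logarithms are to base two. Call a function of $N$ \emph{small} if it is at most $2^{O(\log^\gamma N)}$ for some constant $\gamma<1$, and write $\sm$ for an unspecified small function. Small functions are $N^{o(1)}$ and are closed under sums and products.

For rational $\alpha>0$, let $\cD_\alpha$ be the class of languages decided by circuits of fan-in two and depth $O(N^\alpha)$ that can be printed in small space. Such circuits have size $2^{\sm}$. Every language in $\PT$ lies in some $\cD_\alpha$. We use the following two cases of Borodin's simulations between depth and space~\cite{Borodin}.
\begin{itemize}
\item[(B1)] $\cD_\alpha\subseteq\SPACE(N^\alpha)$.
\item[(B2)] A function computable in small space, whose output length depends only on $N$, has circuits of small depth that can be printed in small space.
\end{itemize}

Fix a language in $\cD_\alpha$ and an input of sufficiently large length $N$. We may assume that the circuit has levels $0,\dots,h$ with $h=O(N^\alpha)$, and that the gates of each level are indexed by $\{0,1\}^d$ with $d$ small. Level $0$ holds literals of the input. Every other gate is the NAND of two gates, possibly equal, of the level below, and all gates of level $h$ carry the output. To obtain this form, move the negations to the inputs, make one copy of the circuit for each unit of depth, and express AND, OR and the identity by two levels of NAND gates.

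Choose $\gamma\in(0,1)$ with $4d+1\le2^{\log^\gamma N}$. Put $\kappa=\lceil\log^{(1+\gamma)/2}N\rceil$ and let $\F$ be the field with $q=2^\kappa$ elements. As $N$ is large, $q\ge(4d+1)^2$. For an integer $k$, define
\[
T=h\kappa k(k+d),\qquad \eta=\Big(\frac{4d+1}{q}\Big)^k,\qquad H=q^5(4d+1)^k .
\]
We take the least $k\ge2$ for which $T\eta\le1/2$.

\begin{lemma}\label{lem:param}
The numbers $q$, $k$ and $H$ are small. Both $T$ and $q^{k+5}$ are at most $h\cdot\sm$.
\end{lemma}
\begin{proof}
The number $q$ is small by definition. Since $\eta\le q^{-k/2}$, we have $k=O(\log N/\kappa)=O(\log^{(1-\gamma)/2}N)$. Hence $(4d+1)^k\le2^{O(\log^{(1+\gamma)/2}N)}$, which gives the claims on $H$ and $T$. By the minimality of $k$, either $k=2$ or $q^{k-1}\le2T(4d+1)^{k-1}$.
\end{proof}

We now describe the circuit algebraically. Fix $\theta\in\F\setminus\{0,1\}$, and let $\phi$ be the polynomial of degree at most $3$ with $\phi(x+\theta x')=\mathrm{NAND}(x,x')$ for all bits $x,x'$. For $0\le\ell<h$ and $z\in\{0,1\}^d$, set $V_\ell(z)=x+\theta x'$, where $x,x'$ are the values entering gate $z$ of level $\ell+1$. Let $V_h(z)$ be the output of the circuit for every $z$.

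The gates of level $\ell\ge1$ then have the values $\phi(V_{\ell-1}(z))$. So $V_\ell(z')=\sum_zA_\ell(z',z)\phi(V_{\ell-1}(z))$ for a matrix $A_\ell$ that depends only on the wiring, with $A_h$ the identity. Let a hat denote the multilinear extension. For all $p\in\F^d$,
\begin{equation}\label{eq:level}
\hat V_\ell(p)=\sum_{z\in\{0,1\}^d}\hat A_\ell(p,z)\,\phi\big(\hat V_{\ell-1}(z)\big),
\end{equation}
because both sides are multilinear in $p$ and agree on $\{0,1\}^d$.

\subsection{Protocol}\label{sec:protocol}
A prover and a verifier go through $h$ \emph{phases}, numbered $\ell=h,\dots,1$. The verifier holds a vector $\beta\in\F^k$ of claims. The analysis also tracks the vector $\beta^*$ of their true values and the \emph{error} $e=\beta-\beta^*$. Phase $\ell$ begins with points $p_1,\dots,p_k\in\F^d$ such that $\beta^*_j=\hat V_\ell(p_j)$. Initially all $p_j$ are $0$ and $\beta=(1,\dots,1)$, so $e=0$ exactly when the circuit accepts.

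Let $\mathcal G$ be the set of univariate polynomials over $\F$ of degree at most $4$. Every \emph{step} concerns one index $j$. The prover names a polynomial $g\in\mathcal G$ that passes the test of the step. The verifier then draws a uniform coin $r\in\F$ and sets $\beta_j\leftarrow g(r)$. The step also has an \emph{honest} polynomial $g^*$, and we set $\beta_j^*\leftarrow g^*(r)$. Phase $\ell$ consists of $k(k+d)$ steps in three stages.

\begin{itemize}
\item[(I)] \emph{Mixing:} For $j=1,\dots,k$ in turn, perform one step on $j$ for each $i\ne j$. The test requires $g(X)=\beta_j+\beta_iX$, and $g^*(X)=\beta^*_j+\beta^*_iX$. Altogether, this stage multiplies $\beta$ and $\beta^*$ by an invertible matrix $R$ determined by the coins. By~\eqref{eq:level}, afterwards $\beta_j^*=\sum_{z\in\{0,1\}^d}F_j(z)$, where
\[
F_j(z)=\Theta_j(z)\,\phi\big(\hat V_{\ell-1}(z)\big),\qquad \Theta_j(z)=\sum_iR_{ji}\hat A_\ell(p_i,z).
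\]
The polynomial $F_j$ has degree at most $4$ in each variable.

\item[(II)] \emph{Summation:} For each $j$, perform $d$ steps on $j$, each with the test $g(0)+g(1)=\beta_j$. Their coins form a point $p'_j\in\F^d$. The honest polynomial of the $i$th of these steps is
\[
g^*(X)=\sum_{z\in\{0,1\}^{d-i}}F_j(p'_{j,1},\dots,p'_{j,i-1},X,z).
\]
Afterwards $\beta_j^*=F_j(p'_j)$.

\item[(III)] \emph{Opening:} For each $j$, perform one step on $j$. The test requires that $g$ is a constant with $\Theta_j(p'_j)\phi(g)=\beta_j$, and $g^*=\hat V_{\ell-1}(p'_j)$. The next phase uses the points $p'_1,\dots,p'_k$.
\end{itemize}

Let $S=hk(k+d)$ be the total number of steps. The protocol has two invariants.
\begin{itemize}
\item[(I1)] If $\beta=\beta^*$ before a step, then $g^*$ passes the test. The test, $g^*$ and $\beta^*$ depend on no coins other than those of the current and the preceding phase.
\item[(I2)] There are functions $\psi_0,\dots,\psi_S:\F^k\to[0,1]$ with $\sum_e\psi_s(e)\le(4d+1)^k$, where $\psi_0$ and $\psi_S$ are the indicator of $e=0$, with the following property. If the error before step $s$ is $e$, and $g$ passes the test, then the error $e'$ after the step satisfies
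\begin{equation}\label{eq:super}
\mathbb E_r\,\psi_s(e')\le\psi_{s-1}(e)+\eta .
\end{equation}
\end{itemize}

\paragraph{Proof of (I1):} The first claim is immediate in stage (I). In stage (II), $\beta_j^*$ is the sum of $F_j$ over the Boolean values of its unfixed variables, which is $g^*(0)+g^*(1)$. In stage (III), it follows from the definition of $F_j$. For the second claim, the formulas above involve coins only through the points $p_j$, which were drawn in the preceding phase, and through the coins of the current phase.

\paragraph{Proof of (I2):} We define $\psi$ at each moment between steps. Between phases and throughout stage (III), let $\psi$ be the indicator of $e=0$. Throughout stage (II), let
\[
\psi(e)=\prod_{j:\,e_j\ne0}\frac{4n_j}{q},
\]
where $n_j\le d$ is the number of summation steps on $j$ that remain in the phase. The two definitions agree at the end of stage (II). Strictly inside stage (I), define $\psi$ backwards by $\psi_{s-1}(e)=\mathbb E_r\psi_s(e')$. This is well defined because a mixing step always performs $e_j\leftarrow e_j+re_i$.

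All values lie in $[0,1]$. In stage (II) they sum to $\prod_j\big(1+4n_j(q-1)/q\big)\le(4d+1)^k$. For each $r$ a mixing step permutes $\F^k$, so the sum is the same inside stage (I) as at the start of stage (II).

It remains to check~\eqref{eq:super}. In an opening step, $e'=0$ forces $g=g^*$, and the test then gives $e=0$. In a summation step, only the $j$th factor of $\psi$ changes. If $e_j=0$, this factor is $1$ and cannot grow. If $e_j\ne0$, then $g\ne g^*$, so $g(r)=g^*(r)$ with probability at most $4/q$. The new factor then has expectation at most $4/q+4(n_j-1)/q=4n_j/q$.

Every mixing step except the first of a phase satisfies~\eqref{eq:super} by definition. For the first, the case $e=0$ is trivial. If $e\ne0$, we must show that $\psi$ has expectation at most $\eta$ at the end of stage (I). The error stays nonzero throughout the stage, and $e_j$ changes only during the turn of $j$. Condition on everything before that turn. If some $e_i$ with $i\ne j$ is nonzero, then $e_j$ becomes uniform. Otherwise $e_j$ is nonzero and stays so. In both cases the $j$th factor has conditional expectation at most $1/q+4d/q$. Multiplying over $j$ gives $\eta$, which proves (I2).

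\medskip
We next unroll the protocol into a layered graph, tossing each coin as $\kappa$ separate bits. There are $T=\kappa S$ tosses, and by (I1) it suffices to remember the last $w=2\kappa k(k+d)$ of them. The \emph{nodes} are the pairs $v=(t,x)$ with $0\le t\le T$ and $x\in\{0,1\}^w$. We call $t$ the \emph{layer} of $v$, and ignore the bits of $x$ that predate the protocol. For $t<T$, the successors of $v$ are
\[
v_0=(t+1,x_2\cdots x_w0),\qquad v_1=(t+1,x_2\cdots x_w1).
\]
Every node outside layer $0$ has exactly two predecessors.

The set of \emph{labels} is $\Lambda=\F^k\times\mathcal G$, of size $q^{k+5}$. A \emph{move} at $v$ is a triple $(\lambda,\lambda_0,\lambda_1)$ of labels for $v,v_0,v_1$ of the following form.
\begin{itemize}
\item At the first toss of a step: $\big((\beta,0),(\beta,g),(\beta,g)\big)$, where $g$ passes the test for $\beta$.
\item At a middle toss: $(\lambda,\lambda,\lambda)$ for any $\lambda$.
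\item At the last toss of a step on $j$: $\big((\beta,g),(\beta^0,0),(\beta^1,0)\big)$ for any $(\beta,g)$. Here $\beta^i$ is $\beta$ with $\beta_j$ replaced by $g(r)$, and $r$ is given by the last $\kappa$ bits of $v_i$.
\end{itemize}
There are at most $|\Lambda|$ moves at each node, and they do not depend on the input of the circuit.

Each node $v$ in layer $0$ or $T$ has a \emph{boundary label} $\lambda_v$. In layer $0$ it is $((1,\dots,1),0)$. In layer $T$ it is $(\beta^*,0)$. The latter consists of values of $\hat V_0$, so it can be computed from the input without evaluating the circuit.

\begin{lemma}\label{lem:game}
If the circuit accepts, the boundary labels extend to labels $\lambda_v$ of all nodes such that $(\lambda_v,\lambda_{v_0},\lambda_{v_1})$ is a move at every node $v$ outside layer $T$. If it rejects, there are functions $\Psi_v:\Lambda\to[0,1]$ with $\sum_\lambda\Psi_v(\lambda)\le H$ such that $\Psi_v(\lambda_v)=0$ in layer $0$, $\Psi_v(\lambda_v)=1$ in layer $T$, and every move satisfies
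\begin{equation}\label{eq:move}
2\Psi_v(\lambda)-\Psi_{v_0}(\lambda_0)-\Psi_{v_1}(\lambda_1)\ge-2\eta .
\end{equation}
\end{lemma}
\begin{proof}
By (I1), a node determines $\beta^*$ and $g^*$. If the circuit accepts, use the label $(\beta^*,0)$ between steps and $(\beta^*,g^*)$ inside a step.

Suppose it rejects. In layer $\kappa s$, let $\Psi_v(\beta,0)=\psi_s(\beta-\beta^*)$, and let $\Psi_v$ vanish on all other labels. This gives the stated boundary values. In every other layer, each label $\lambda$ begins exactly one move, and we define $\Psi_v(\lambda)$ backwards as the average of $\Psi_{v_0}(\lambda_0)$ and $\Psi_{v_1}(\lambda_1)$. Thus, inside step $s$, the value $\Psi_v(\beta,g)$ is the expectation of $\psi_s(e')$ over the remaining bits of $r$. Inequality~\eqref{eq:move} follows from~\eqref{eq:super} at a first toss, and its left side is zero at all other tosses. Finally, for fixed $r$, exactly $q^5$ labels $(\beta,g)$ lead to each new claim vector. So $\sum_\lambda\Psi_v(\lambda)\le q^5(4d+1)^k=H$.
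\end{proof}

\subsection{Splitting a Label into Shares}\label{sec:shares}
Add an extra symbol $\star$ to $\Lambda$; it will absorb the error $\eta$ in~\eqref{eq:move}. An \emph{$m$-splitting} assigns to each label $\lambda$ a random tuple $(\xi_1,\dots,\xi_m)$ of vectors in $\{-6,\dots,6\}^{\Lambda\cup\{\star\}}$, called \emph{shares}, that always satisfy
\[
\xi_1+\dots+\xi_m=6(\mathbf 1_\lambda+\mathbf 1_\star).
\]
Here $\mathbf 1_\lambda$ and $\mathbf 1_\star$ are unit vectors. We want a $4$-splitting in which the law of each single share depends little on $\lambda$. The next lemma is due to Grolmusz~\cite{Grolmusz} and rests on the polynomial of Barrington, Beigel and Rudich~\cite{BBR}. We include the proof because we need the vectors to be explicit.

\begin{lemma}\label{lem:mv}
There are a small $D$ and vectors $\ba_\lambda,\bb_\lambda\in\Z_6^D$ for $\lambda\in\Lambda$, computable in small space, such that $\langle\ba_\lambda,\bb_\lambda\rangle=0$, and $\langle\ba_\lambda,\bb_{\lambda'}\rangle\in\{1,3,4\}$ whenever $\lambda'\ne\lambda$.
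\end{lemma}
\begin{proof}
View labels as strings of $L=\kappa(k+5)=O(\log N)$ bits, and let $\Delta$ be the Hamming distance between $\lambda$ and $\lambda'$. For $p\in\{2,3\}$, let $Q_p\le3\sqrt L$ be the least power of $p$ above $\sqrt L$, and set $B_p=\binom{\Delta+Q_p-1}{Q_p-1}$. By Lucas' theorem, $B_p$ is $1$ modulo $p$ if $Q_p$ divides $\Delta$, and $0$ modulo $p$ otherwise. Since $Q_2Q_3>L$, the number
\[
f=3(1-B_2)+4(1-B_3)\bmod 6
\]
is $0$ if $\Delta=0$ and lies in $\{1,3,4\}$ otherwise.

By Vandermonde's identity, $B_p$ is an integer combination of the numbers $\binom\Delta i$ with $i<Q_p$. These are the elementary symmetric polynomials in the $L$ indicators of disagreement. For fixed $\lambda$, it follows that $f$ is a multilinear polynomial of degree at most $3\sqrt L$ in the bits of $\lambda'$. Let $\ba_\lambda$ list its coefficients, and let $\bb_{\lambda'}$ list the values at $\lambda'$ of all multilinear monomials up to that degree. Then $\langle\ba_\lambda,\bb_{\lambda'}\rangle=f$, and $D\le(L+1)^{3\sqrt L}$ is small.
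\end{proof}

The splitting is the real part of Efremenko's decoder~\cite{Efremenko}, run over the complex numbers.

\begin{lemma}\label{lem:split}
There is a $4$-splitting, generated from a uniform seed in $\Z_6^D$, with the following property. For each $j$ there is a distribution $\pi_j$ on at most $6^{D+1}$ vectors such that, for every label, the law of $\xi_j$ is pointwise at most $6\pi_j$.
\end{lemma}
\begin{proof}
Let $\omega=\frac12+\frac{\sqrt{-3}}2$, a primitive sixth root of unity. For $\bs\in\Z_6^D$ and $\tau\in\Z_6$, define a vector $\chi_{\bs,\tau}$ by $\chi_{\bs,\tau}(\star)=0$ and
\[
\chi_{\bs,\tau}(\lambda')=2\,\mathrm{Re}\;\omega^{\langle\bs,\bb_{\lambda'}\rangle+\tau}\in\{\pm1,\pm2\}.
\]
To split $\lambda$, draw $\bs$ uniformly. With $(\tau_1,\dots,\tau_4)=(5,5,0,0)$, put
\[
\xi_j=\chi_{\bs+(j-1)\ba_\lambda,\ \tau_j-\langle\bs,\bb_\lambda\rangle},
\]
and then add $6\cdot\mathbf 1_\star$ to $\xi_1$. The sum of the shares at $\lambda'$ is
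\[
2\,\mathrm{Re}\Big[\omega^{\langle\bs,\bb_{\lambda'}-\bb_\lambda\rangle}\,P\big(\omega^{\langle\ba_\lambda,\bb_{\lambda'}\rangle}\big)\Big],
\qquad P(X)=\omega^5+\omega^5X+X^2+X^3=(1+X)(X^2-\omega^2).
\]
The roots of $P$ are $\omega,\omega^3,\omega^4$. By Lemma~\ref{lem:mv}, the sum vanishes for $\lambda'\ne\lambda$. For $\lambda'=\lambda$ it is $2\,\mathrm{Re}\,P(1)=6$.

Let $\pi_j$ be the law of $\chi_{\bs,\tau}$ for uniform $(\bs,\tau)$, shifted by $6\cdot\mathbf 1_\star$ when $j=1$. The first subscript in the definition of $\xi_j$ is uniform, so each pair of subscripts has probability at most $6^{-D}=6\cdot6^{-(D+1)}$.
\end{proof}

\subsection{The Transport Instance}\label{sec:instance}
Fix $m\in\{3,4\}$ and an $m$-splitting. Our \emph{points} are integer vectors with one block of coordinates $\Lambda\cup\{\star\}$ for each node. Let $E_{v,\lambda}$ be the vector $\mathbf 1_\lambda+\mathbf 1_\star$ placed in block $v$. To a move $M=(\lambda,\lambda_0,\lambda_1)$ at $v$ we associate
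\[
\vect(M)=2E_{v,\lambda}-E_{v_0,\lambda_0}-E_{v_1,\lambda_1}.
\]
An $m$-tuple of points is \emph{admissible} if its sum is $0$ or equals $6\,\vect(M)$ for some move $M$. Admissible tuples cost $0$ and all other tuples cost $1$.

It remains to choose the marginals. All measures below are nonnegative and finitely supported. Write $|\nu|$ for the mass of a measure $\nu$ on points, and $\bar\nu(u)=\nu(-u)$ for its reflection. Call $\nu$ \emph{symmetric} if $\bar\nu=\nu$. The \emph{load} of a measure on $m$-tuples is the sum of its $m$ marginals. Let $K_{v,\lambda}$ be the sum of the laws of the $m$ shares of $\lambda$, placed in block $v$. Then
\begin{equation}\label{eq:K}
|K_{v,\lambda}|=m,\qquad\sum_uK_{v,\lambda}(u)\,u=6E_{v,\lambda}.
\end{equation}

Each move $M=(\lambda,\lambda_0,\lambda_1)$ at $v$ has a \emph{gadget}, which is a measure on admissible tuples. Draw four independent tuples of shares. Let $\zeta^1$ and $\zeta^2$ be splittings of $\lambda$, placed in block $v$. Let $\zeta^3$ and $\zeta^4$ be the negatives of splittings of $\lambda_0$ and $\lambda_1$, placed in blocks $v_0$ and $v_1$. Write $U_j^i=\zeta_j^1+\dots+\zeta_j^i$, with $U_j^0=0$, and consider the tuples
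\[
(U_1^4,\dots,U_m^4)\qquad\text{and}\qquad(-U_j^i,\;U_j^{i-1},\;\zeta_j^i)\quad\text{for }1\le i\le4,\ 1\le j\le m .
\]
When $m=4$, append $0$ to each triple. The first tuple sums to $6\,\vect(M)$ and the others sum to $0$. The gadget is the sum of the laws of these $1+4m$ tuples.

Let $\load_M$ be the load of the gadget; its mass is $m(1+4m)\le68$. Each $U_j^i$ with $i\ge1$ occurs once with each sign, so
\begin{equation}\label{eq:load}
\load_M=2K_{v,\lambda}+\bar K_{v_0,\lambda_0}+\bar K_{v_1,\lambda_1}+(\text{a symmetric measure}).
\end{equation}

The reduction does not know which move will be used at $v$, so it reserves enough mass for any one of them. Define
\[
\nu_v(u)=\max_{M\text{ at }v}\load_M(u),\qquad
\nu=\sum_{v\notin\text{layer }T}\nu_v,\qquad
\Gamma=2\sum_{v\in\text{layer }0}K_{v,\lambda_v}+2\sum_{v\in\text{layer }T}\bar K_{v,\lambda_v}.
\]
With $\delta_0$ the unit mass at the zero vector, set
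\begin{equation}\label{eq:mu}
\mu=\Gamma+\nu+\bar\nu+2|\nu|\,\delta_0 .
\end{equation}
All $m$ marginals of the instance are $\mu/|\mu|$.

\section{Analysis}\label{sec:analysis}
Section~\ref{sec:accuracy} shows that $\opt$ reveals the output of the circuit, and Section~\ref{sec:efficiency} turns this into the lower bound. The accuracy we need depends on how much mass was reserved. Let $W\ge8$ be an upper bound on all the masses $|\nu_v|$.

\subsection{Accuracy}\label{sec:accuracy}

\begin{lemma}\label{lem:yes}
If the circuit accepts, then $\opt=0$.
\end{lemma}
\begin{proof}
Take the labeling of Lemma~\ref{lem:game} and add up the gadgets of its moves, one for each node outside layer $T$. A node $v$ in a layer strictly between $0$ and $T$ has two predecessors. By~\eqref{eq:load}, it contributes the symmetric measure $2K_{v,\lambda_v}+2\bar K_{v,\lambda_v}$ to the load. Layers $0$ and $T$ contribute $\Gamma$. The total load is therefore $\Gamma+\Sigma$ for a symmetric measure $\Sigma$, and $\Gamma+\Sigma\le\nu$ by the definition of $\nu$.

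Hence $\Sigma'=\nu+\bar\nu-\Sigma$ is nonnegative and symmetric. For each point $u$, put weight $\Sigma'(u)/2$ on the admissible tuple $(u,-u,0,\dots,0)$. This adds $\Sigma'$ to the load, together with a mass $(m-2)|\Sigma'|/2\le2|\nu|$ at $0$. After we add a suitable weight on $(0,\dots,0)$, the load is exactly $\mu$.

Finally, average the resulting measure over all permutations of the $m$ positions. Its tuples remain admissible, and each marginal becomes $\mu/m$. Normalizing gives a plan of cost $0$.
\end{proof}

\begin{lemma}\label{lem:no}
If the circuit rejects, then $\opt\ge1/(48HWT)$.
\end{lemma}
\begin{proof}
Take the functions $\Psi_v$ of Lemma~\ref{lem:game}, and set $\Psi_v(\star)=-t\eta$ for $v$ in layer $t$. Together they form a vector $\Psi$, and we give each point $u$ the dual weight $y(u)=\langle u,\Psi\rangle$. We need three facts about these weights.

First, the weights of an admissible tuple have a nonnegative sum. Indeed, the $\star$ coordinates contribute $2\eta$ to $\langle\vect(M),\Psi\rangle$, and by~\eqref{eq:move} the other coordinates contribute at least $-2\eta$.

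Second, $|y(u)|\le48H$ on the support of $\mu$. Each point there is a signed sum of at most four shares. A share lies in one block and has entries of magnitude at most $6$, and each block of $\Psi$ has $\ell_1$ norm at most $H+T\eta\le2H$.

Third, the mean weight is negative. The function $y$ is odd and $\mu-\Gamma$ is symmetric, so~\eqref{eq:K} and the boundary values of $\Psi$ give
\[
\sum_u\mu(u)y(u)=\sum_u\Gamma(u)y(u)=-12\cdot2^w(1-T\eta)\le-6\cdot2^w .
\]
Also $|\mu|=4|\nu|+4m2^w\le(4WT+16)2^w\le6WT\,2^w$. So $y$ has mean at most $-1/(WT)$ under $\mu/|\mu|$.

Now let $(u_1,\dots,u_m)$ be drawn from an optimal plan. The tuple is inadmissible with probability $\opt$. The three facts give
\[
-\frac m{WT}\ \ge\ \mathbb E\sum_jy(u_j)\ \ge\ -48Hm\cdot\opt .\qedhere
\]
\end{proof}

\subsection{Efficiency}\label{sec:efficiency}
In this subsection $m=4$ and the splitting is that of Lemma~\ref{lem:split}. We first show that reserving mass for all the moves at a node costs only a constant factor more than reserving it for one.

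\begin{lemma}\label{lem:W}
We may take $W=68\cdot6^4$.
\end{lemma}
\begin{proof}
The measure $\load_M$ is a sum of the laws of $68$ random points. Each point is a signed sum of at most four independent shares. The signs, the blocks and the indices of these shares depend only on the node and on the position of the point in the gadget. By Lemma~\ref{lem:split}, the law of the point is at most $6^4$ times the law obtained by drawing each share independently from the corresponding $\pi_j$. That law does not depend on $M$. So $\nu_v$ is bounded by $6^4$ times a sum of $68$ probability distributions.
\end{proof}

\begin{lemma}\label{lem:space}
The instance is equivalent to one with uniform marginals on $n$ points and costs in $\{0,1\}$, where $n$ depends only on $N$ and $\log n$ is small. Its cost tensor can be computed from the input in small space.
\end{lemma}
\begin{proof}
A gadget uses four seeds, so every value of $\mu$ is an integer multiple of $6^{-4D}$. Replace each point $u$ by $6^{4D}\mu(u)$ copies. This preserves $\opt$ and gives $n=6^{4D}|\mu|\le6^{4D+1}WT2^w$. The input affects only $\Gamma$, whose mass is fixed, so $n$ depends only on $N$. Since $D$, $w$ and $\log T$ are small, so is $\log n$.

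Nodes, labels, moves and seeds are strings of small length. The wiring can be recomputed in small space, and a multilinear extension can be evaluated by running through the Boolean cube. Hence moves can be recognized, and boundary labels computed, in small space.

A point in the support of $\mu$ need not be stored in full. It has a name of small length, consisting of a node, a move or label, seeds, a position and a sign, and any coordinate of the point can be computed from the name. By running through the coordinates, we can test whether two names denote the same point, and we represent each point by its first name. Running also through the moves, we can test whether a tuple is admissible. The numbers $6^{4D}\mu(u)$ are obtained by counting seeds and taking maxima and sums. This is a constant number of nested loops, all with counters of small length.
\end{proof}

\begin{theorem}\label{thm:main}
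Suppose that four-marginal OT with uniform marginals and costs in $\{0,1\}$ has a parallel algorithm of depth $\tilde O(\eps^{-\rho})$ for some constant $\rho<1$. Then $\PT\subseteq\cD_\delta\subseteq\SPACE(N^\delta)$ for every rational $\delta>0$, and so (H) is false.
\end{theorem}
\begin{proof}
We may assume $\rho>0$. Fix a rational $\rho'$ with $\rho<\rho'<1$. We claim that $\cD_\alpha\subseteq\cD_{\rho'\alpha}$ for every $\alpha$.

Given a language in $\cD_\alpha$, compute its transport instance. By Lemma~\ref{lem:space} and (B2), this takes small depth. Then run the assumed algorithm with $\eps=1/(144HWT)$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the answer is at most $\eps$ if the circuit accepts and at least $2\eps$ if it rejects.

By Lemmas~\ref{lem:param}, \ref{lem:W} and~\ref{lem:space}, we have $1/\eps\le N^\alpha\cdot\sm$, and $\log(n/\eps)$ is small. The combined circuit therefore has depth $N^{\rho\alpha}\cdot\sm=O(N^{\rho'\alpha})$ and can be printed in small space. This proves the claim.

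A language in $\PT$ lies in some $\cD_\alpha$. Applying the claim a constant number of times places it in $\cD_\delta$, and (B1) completes the proof.
\end{proof}

\paragraph{Randomized Algorithms} If the assumed algorithm is randomized with bounded error, take the majority of $O(N)$ runs in each application of the claim, and fix coins that work for all $2^N$ inputs. The next application then reads the resulting circuit as hard-wired advice. The conclusion is that every language in $\PT$ has nonuniform circuits of depth $O(N^\delta)$ for every $\delta>0$.

\subsection{Analysis for Three Marginals}
For $m=3$ we use the trivial splitting, with $\xi_1=6(\mathbf 1_\lambda+\mathbf 1_\star)$ and $\xi_2=\xi_3=0$.

\begin{theorem}\label{thm:three}
Assuming (H), three-marginal OT with uniform marginals and costs in $\{0,1\}$ has no parallel algorithm of depth $\tilde O(\eps^{-\rho})$ for any constant $\rho<1/2$.
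\end{theorem}
\begin{proof}
Lemmas~\ref{lem:yes} and~\ref{lem:no} hold for every splitting. There are at most $|\Lambda|$ moves at a node, so we may take $W=68|\Lambda|$, which is at most $h\cdot\sm$ by Lemma~\ref{lem:param}. Lemma~\ref{lem:space} holds with $D=0$. Now $1/\eps=144HWT\le N^{2\alpha}\cdot\sm$, and the proof of Theorem~\ref{thm:main} goes through with any rational $\rho'$ between $2\rho$ and $1$.
\end{proof}

\section{Extending the bound to barycenters and linear programs}\label{sec:extend}
We first recall why Theorem~\ref{thm:main} is tight. A \emph{box-simplex game} asks for the minimum of $\langle c,\sigma\rangle+\|A\sigma-b\|_1$ over probability vectors $\sigma$. We normalize it so that the entries of $c$, the $\ell_1$ norm of $b$ and the $\ell_1$ norms of the columns of $A$ are $O(1)$. Sherman's method finds a point within $\eps$ of the minimum in $\tilde O(1/\eps)$ iterations, each consisting of matrix-vector products and elementary vector operations~\cite{Sherman,JST,JT}.

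For fixed $m$, the minimization of
\begin{equation}\label{eq:penalty}
\langle c,\sigma\rangle+\sum_j\|\sigma^{(j)}-\mu_j\|_1
\end{equation}
is such a game. Any $\sigma$ can be turned into a plan by resampling its $j$th coordinate, for each $j$, through a maximal coupling of $\sigma^{(j)}$ and $\mu_j$. This raises the cost by at most $\frac12\sum_j\|\sigma^{(j)}-\mu_j\|_1$. So the minimum of~\eqref{eq:penalty} is $\opt$, and $m$-marginal OT is solved in $\tilde O(1/\eps)$ parallel rounds of arithmetic. This is the argument of~\cite{JST} with $m$ in place of $2$.

We consider two further problems. The \emph{barycenter problem} gives distributions $\mu_1,\dots,\mu_4$ on a finite metric space of diameter $1$. It asks for $\min_p\frac14\sum_j\mathcal W_1(p,\mu_j)$ within an additive $\eps$, where $p$ ranges over the distributions on the space and $\mathcal W_1$ is the transport distance. A \emph{packing program} is a linear program $\max\{\langle c,x\rangle:Ax\le b,\ x\ge0\}$ with nonnegative data, whose value is to be found within a factor $1\pm\eps$. For all three problems, $n$ denotes the size of the input.

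\begin{theorem}\label{thm:extend}
Assume (H), and let $\rho<1$ be a constant. There is no parallel algorithm of depth $\tilde O(\eps^{-\rho})$ for $m$-marginal OT with any fixed $m\ge4$, for box-simplex games, for the barycenter problem, or for packing programs. The last statement holds even for $0/1$ matrices with four ones in each column.
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses only an algorithm that distinguishes $\opt=0$ from $\opt\ge3\eps$ on four-marginal instances with costs in $\{0,1\}$. We reduce this task to each problem, with polynomial size and a constant-factor loss in $\eps$. For $m>4$, let the cost ignore the extra coordinates. For box-simplex games, use~\eqref{eq:penalty}.

For packing, maximize the mass of a measure on the tuples of cost $0$ whose $j$th marginal is at most $\mu_j$ for each $j$. Such a measure can be completed to a plan by coupling the leftover marginals independently. Conversely, every plan restricts to such a measure. The value of the program is therefore $1-\opt$, and each variable occurs in exactly four constraints.

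For barycenters, take four disjoint copies of $[n]$ and put $\mu_j$ on the $j$th copy. Add one new point for each tuple of cost $0$. Place it at distance $1/2$ from the $j$th entry of that tuple in the $j$th copy, for each $j$. All other pairs of distinct points are at distance $1$, so the triangle inequality holds. Gluing the four couplings along $p$ shows that the optimum is the least expectation, over plans, of
\[
\min_z\frac14\sum_j\mathrm{dist}(z,u_j).
\]
This quantity is $1/2$ if $(u_1,\dots,u_4)$ has cost $0$, and at least $5/8$ otherwise. So the optimum is $1/2$ when $\opt=0$, and it is always at least $1/2+\opt/8$.
\end{proof}

The last formula also expresses every barycenter problem as a four-marginal OT problem. Hence $\tilde O(1/\eps)$ rounds suffice for barycenters, and the exponent in Theorem~\ref{thm:extend} is tight for them as well.

\begin{thebibliography}{99}\small
\bibitem{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 2011.
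\bibitem{AB} J. Altschuler and E. Boix-Adser\`a. Hardness results for multimarginal optimal transport problems. \emph{Discrete Optimization}, 2021.
\bibitem{AWR} J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{Augustino} B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu and C. Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem{BBR} D. Barrington, R. Beigel and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Computational Complexity}, 1994.
\bibitem{BJKS} J. Blanchet, A. Jambulapati, C. Kent and A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717, 2018.
\bibitem{BSW} D. Boob, S. Sawlani and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. \emph{NeurIPS}, 2019.
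\bibitem{Borodin} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.}, 1977.
\bibitem{Condon} A. Condon. Space-bounded probabilistic game automata. \emph{J. ACM}, 1991.
\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{DK} J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
\bibitem{DT} D. Dvinskikh and D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. \emph{AISTATS}, 2021.
\bibitem{DGK} P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem{Efremenko} K. Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.}, 2012.
\bibitem{FL} L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. \emph{Theoret. Comput. Sci.}, 1993.
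\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. \emph{J. ACM}, 2015.
\bibitem{Grolmusz} V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica}, 2000.
\bibitem{JST} A. Jambulapati, A. Sidford and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. \emph{NeurIPS}, 2019.
\bibitem{JT} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. \emph{NeurIPS}, 2023.
\bibitem{KUW} R. Karp, E. Upfal and A. Wigderson. Constructing a perfect matching is in random NC. \emph{Combinatorica}, 1986.
\bibitem{KWZ} R. Kyng, D. Wang and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. \emph{SODA}, 2020.
\bibitem{LRZ} N. Lahn, S. Raghvendra and K. Zhang. A push-relabel based additive approximation for optimal transport. arXiv:2203.03732, 2022.
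\bibitem{LHCJ} T. Lin, N. Ho, M. Cuturi and M. I. Jordan. On the complexity of approximating multimarginal optimal transport. \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{LN} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. \emph{STOC}, 1993.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
\bibitem{MRWZ} M. Mahoney, S. Rao, D. Wang and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. \emph{ICALP}, 2016.
\bibitem{MVV} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{Quanrud} K. Quanrud. Approximating optimal transport with linear programs. \emph{SOSA}, 2019.
\bibitem{Sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
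\bibitem{TX} L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. \emph{Parallel Processing Letters}, 1998.
\bibitem{Williams} R. Williams. Simulating time with square-root space. \emph{STOC}, 2025.
\bibitem{Yekhanin} S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. \emph{J. ACM}, 2008.
\end{thebibliography}

\end{document}
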